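# An Exact Criterion for the Oracle Property in Semiparametric Spatial Regression with Unknown Boundaries and Faults

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study variable selection in the partially linear spatial model. The oracle theorem of Wang and Wang (2021) needs a known domain on which the spatial effects are smooth. Here the domain is unknown, and the effects may jump or oscillate near an unknown singular set. If that set is covered by $O(N_j)$ squares of side $2^{-j}$ for every $j$, we show that the oracle property can be attained uniformly if and only if $\sum_j4^j/N_j^2=\infty$. This includes all finite unions of rectifiable curves, a class on which profile estimators based on linear smoothers fail. The estimator combines repeated multiscale trimming with the SCAD penalty. It allows exponentially many candidate covariates, heteroscedastic errors and low local smoothness, and it has a consistent sandwich variance estimate. When the series converges, no estimator gives uniformly valid root-$n$ Wald inference. The proofs are in the appendices.

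*Key words and phrases:* Leakage, Multiscale trimming, Oracle property, Partially linear models, Spatial data.

## 1. Introduction

Spatial effects often change abruptly. Mortality can differ across an administrative border, house prices across a river, and soil composition across a geological fault. The covariates tend to change at the same places. A smoother that averages across such a feature leaves part of the spatial effect in the residuals, where it is mistaken for a covariate effect. This is a form of "leakage".

Suppose that $(\mathbf Z_i,\mathbf X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed, with covariates $\mathbf Z_i\in\mathbb R^p$ and locations $\mathbf X_i$ in a bounded planar region. The partially linear spatial model is
$$Y_i=\mathbf Z_i^\top\boldsymbol\beta_0+\alpha(\mathbf X_i)+\epsilon_i.\tag{1.1}$$
Write $\mathbf h(\mathbf x)=E(\mathbf Z\mid\mathbf X=\mathbf x)$. An estimator has the oracle property if it finds the nonzero coefficients with probability tending to one, and estimates them with the same normal limit as if their identity were known (Fan and Li, 2001).

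For a known domain, smoothers that respect the boundary were developed by Ramsay (2002), Wood, Bravington and Hedley (2008) and Lai and Wang (2013). Wang et al. (2020) proved asymptotic normality in (1.1) using splines over triangulations. Wang and Wang (2021, Theorem 2) added the SCAD penalty and proved the oracle property of a local minimizer. They take $p$ fixed, the design density bounded below, and $\alpha$ and $\mathbf h$ with three bounded derivatives on the triangulated domain.

Several of these restrictions have been relaxed for other partially linear models. Growing dimension is treated by Xie and Huang (2009) and Li, Wang and Nettleton (2019), among others. In the plane, series estimators are asymptotically normal when the global Hölder exponents of $\alpha$ and $\mathbf h$ add up to more than one (Donald and Newey, 1994; see also Newey and Robins, 2018). Han, Ren and Zhu (2017) obtain convergence rates when a univariate $\alpha$ has jumps. Double machine learning (Chernozhukov et al., 2018) and its recent refinements (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026) allow general learners. Their error bounds contain a product of two global approximation errors, which must be $o(n^{-1/2})$ for the oracle limit. With an unknown singular set, no such bound need be available.

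This leaves four questions: (i) whether the oracle property survives when boundaries and faults are unknown; (ii) how large the singular set may be; (iii) whether a sufficiently fine linear smoother is enough; and (iv) what can still be done when the singular set is too large.

We answer (i) and (ii) with one criterion. Let the singular set be covered by $O(N_j)$ squares of side $2^{-j}$. The oracle property is attainable, uniformly over the model, exactly when
$$\sum_{j=0}^\infty\frac{4^j}{N_j^2}=\infty.\tag{1.2}$$
Our positive result covers every distribution allowed by Wang and Wang (2021), concerns the global minimizer, and extends to $\log p=o(n)$. The answer to (iii) is negative, even for polygonal faults of bounded length. For (iv), the root-$n$ rate and consistent selection remain possible whenever $N_j=o(4^j)$.

Some of the ideas come from other problems. Combining weak evidence over many scales, and bounding a likelihood ratio through the intersection of two random sets, are used for path detection by Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018). Series of the form (1.2) govern percolation on trees (Lyons, 1992). At a single scale, our problem resembles estimating a common mean under sparse shifts (Kotekal and Gao, 2024). The random signs in our lower bound follow Robins et al. (2009). The main new step is Lemma A.3, a contraction inequality that lets us remove a bias of arbitrary size and sign without recovering its support.

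Section 2 constructs the estimator, and Section 3 states its properties and the converse. Section 4 covers implementation and standard errors. Section 5 discusses limitations.

## 2. Methodology

After rescaling, the locations lie in $\mathbb U=[0,1)^2$. Let $\mathcal D_j$ be the partition of $\mathbb U$ into half-open squares of side $2^{-j}$, called squares of level $j$. Let $Q_j(\mathbf x)$ be the one containing $\mathbf x$. We write $|\cdot|$ for the area of a planar set and for the size of an index set.

A *gauge* is a sequence with $N_0=1$ and $2N_j\le N_{j+1}\le4N_j$. The extreme gauges $2^j$ and $4^j$ correspond to a segment and to all of $\mathbb U$. Put
$$\eta_j=N_j4^{-j},\qquad w_j=2^j/N_j,\qquad H_j=w_0^2+\dots+w_j^2 .$$
Both $\eta_j$ and $w_j$ are nonincreasing and at most one, and $\eta_jw_j=2^{-j}$. Condition (1.2) says that $H_j\to\infty$, and it implies $\eta_j\to0$.

### 2.1. Local centering and a pilot estimator

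Let $B=\lceil\log n\rceil$. Divide the sample by index into $B^2$ *batches* of size $m=\lfloor n/B^2\rfloor$, and drop the remainder. Let $k=\lfloor\log_4(m/B)\rfloor$, and call the squares of level $k$ *cells*. A *group* consists of the observations in one batch and one cell. Two dots over a variable mean that its group average has been subtracted.

For a union of batches $\mathcal I$ and a union of cells $G$, define
$$\widehat{\boldsymbol\Sigma}_{\mathcal I}(G)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I,\ \mathbf X_i\in G}\ddot{\mathbf Z}_i\ddot{\mathbf Z}_i^\top,\qquad 
\mathbf S_{\mathcal I}(G;\boldsymbol\beta)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I,\ \mathbf X_i\in G}\ddot{\mathbf Z}_i(\ddot Y_i-\ddot{\mathbf Z}_i^\top\boldsymbol\beta).$$
The bias $\boldsymbol\mu(G)=E\,\mathbf S_{\mathcal I}(G;\boldsymbol\beta_0)$ is additive in $G$. It does not depend on $\mathcal I$, because the batches have equal sizes.

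Given a level $j_0\le k$ and $\kappa\in(0,1)$, the pilot estimator $\widetilde{\boldsymbol\beta}$ minimizes
$$T(\boldsymbol\beta)+\kappa\|\boldsymbol\beta\|_1,\qquad T(\boldsymbol\beta)=\min_G\sum_{Q\in\mathcal D_{j_0},\,Q\subset G}\|\mathbf S_{\mathcal I}(Q;\boldsymbol\beta)\|_\infty .\tag{2.1}$$
Here $G$ ranges over unions of level-$j_0$ squares with $|G|\ge1-\kappa$. This combines a self-tuned Dantzig selector (Candès and Tao, 2007; Gautier and Tsybakov, 2011) with trimming in the manner of Rousseeuw (1984).

### 2.2. Trimmed penalized estimators

Assume (1.2). Choose a finest level $J\le k$, and put $H=H_J$, $\delta=H^{-1/4}$ and $R=14B$. Define
$$j_0=\min\{j:H_j\ge H/4\},\qquad j_r=\min\{j:H_j\ge Hr/(r+1)\},\quad1\le r\le R+1,$$
$$\kappa=\eta_{j_0}^{1/2}+H^{-1},\qquad W_r=\sum_{j=j_r}^{j_{r+1}}w_j^2,\qquad\tau_r=r^4\delta n^{-1/2}.$$
Form disjoint subsamples $\mathcal I_0,\dots,\mathcal I_R$, where $\mathcal I_r$ has $\lceil\delta B^2/(r+1)^2\rceil$ batches. These use at most $2\delta B^2+R+1$ batches. The others form $\mathcal I_*$, whose size $n_*$ satisfies $n_*/n\to1$ when $J\to\infty$. The construction is therefore defined for all large $n$.

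Compute $\widetilde{\boldsymbol\beta}$ from $\mathcal I_0$ and set $G_{R+1}=\mathbb U$. For $r=R,R-1,\dots,1$, define
$$\widehat{\mathbf K}_r(\mathbf x)=\frac1{W_r}\sum_{j=j_r}^{j_{r+1}}\frac1{\eta_j}\,\mathbf S_{\mathcal I_r}\big(Q_j(\mathbf x)\cap G_{r+1};\widetilde{\boldsymbol\beta}\big),\tag{2.2}$$
$$F_r=\{\mathbf x:\|\widehat{\mathbf K}_r(\mathbf x)\|_\infty\le\tau_r\},\qquad G_r=G_{r+1}\cap F_r.\tag{2.3}$$
The retained region is $\widehat G=G_1$. We trim repeatedly, from fine to coarse levels, because biases of opposite signs can cancel in (2.2), and removing one of them exposes the other.

The final estimator $\widehat{\boldsymbol\beta}$ is a global minimizer of
$$\Phi(\boldsymbol\beta)=\frac1{2n_*}\sum_{i\in\mathcal I_*,\ \mathbf X_i\in\widehat G}(\ddot Y_i-\ddot{\mathbf Z}_i^\top\boldsymbol\beta)^2+\sum_{l=1}^pp_\lambda(|\beta_l|).\tag{2.4}$$
Here $p_\lambda$ is the SCAD penalty with a fixed parameter $a>2$. It is continuous and nondecreasing, equals $\lambda t$ for $t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

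## 3. Asymptotic Results

Let $\mathcal A$ be the support of $\boldsymbol\beta_0$. Its size $q\ge1$ is fixed. Put
$$\mathbf U=\mathbf Z-\mathbf h(\mathbf X),\qquad\boldsymbol\Sigma=E(\mathbf U\mathbf U^\top),\qquad\boldsymbol\Psi=E(\epsilon^2\mathbf U\mathbf U^\top),\qquad\mathbf V=\boldsymbol\Sigma_{\mathcal A}^{-1}\boldsymbol\Psi_{\mathcal A}\boldsymbol\Sigma_{\mathcal A}^{-1},$$
where the subscript $\mathcal A$ selects a subvector or principal submatrix. For a closed set $\Gamma$, let $\Gamma_j$ be the union of the level-$j$ squares at distance less than $2^{-j}$ from $\Gamma$. Then $\Gamma_{j+1}\subset\Gamma_j$.

### 3.1. Assumptions

Fix a gauge, a constant $C_0\ge9$, exponents $s,s'\in(0,1]$ with $s+s'>1$, and any nondecreasing sequence $L_j\ge1$. The distribution of the data, including $\Gamma$, may change with $n$, so our conclusions are uniform.

**Assumption 1.** $|Z_l|\le C_0$ for every $l$, and the eigenvalues of $\boldsymbol\Sigma$ are at least $1/C_0$.

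**Assumption 2.** $E(\epsilon\mid\mathbf X,\mathbf Z)=0$ and $1/C_0\le E(\epsilon^2\mid\mathbf X,\mathbf Z)\le C_0$. The variables $\epsilon^2$ are uniformly integrable over $n$.

**Assumption 3.** $\mathbf X$ has a density bounded above by $C_0$.

**Assumption 4.** There is a closed set $\Gamma$ such that, for every $j$, $\Gamma_j$ consists of at most $C_0N_j$ squares.

**Assumption 5.** The functions $\alpha,h_1,\dots,h_p$ have versions on $\mathbb U$ that are bounded by $C_0$ and satisfy
$$|\alpha(\mathbf x)-\alpha(\mathbf x')|\le L_j\|\mathbf x-\mathbf x'\|^s,\qquad|h_l(\mathbf x)-h_l(\mathbf x')|\le L_j\|\mathbf x-\mathbf x'\|^{s'}$$
whenever $\mathbf x$ and $\mathbf x'$ lie in the same level-$j$ square outside $\Gamma_j$.

**Assumption 6.** $J\le k$, $J\to\infty$ and $\log L_J=o(\log n)$.

We call a sequence of distributions *admissible* if it satisfies Assumptions 1–5. Assumption 5 is local, since $L_j$ may grow at any rate. For example, it allows $\alpha(\mathbf x)=\sin\exp\{1/\operatorname{dist}(\mathbf x,\Gamma)\}$. Assumption 6 can always be met by letting $J$ grow slowly.

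A finite union of rectifiable curves satisfies Assumption 4 with $N_j=2^j$, as one sees by cutting the curves into arcs of length $2^{-j}$. To recover the setting of Wang and Wang (2021), let $\Gamma$ be the boundary of their polygon and extend $\alpha$ and $\mathbf h$ by zero. Their conditions then imply Assumptions 1–5 with $s=s'=1$ and bounded $L_j$.

### 3.2. Sampling properties of the estimators

The first result gives the rate of convergence. It does not need (1.2), and $p$ may grow.

**Theorem 1.** *Suppose that Assumptions 1–6 hold, $\eta_j\to0$, and $\log(2p)=o(|\mathcal I|)$. If $j_0\le J$ and $C_0\eta_{j_0}\le\kappa\le(320qC_0^4)^{-1}$, then any minimizer of (2.1) satisfies*
$$\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_1=O_P\Big(\kappa^{-1}2^{j_0}\sqrt{\log(2p)/|\mathcal I|}\Big).$$

With all batches and suitable constants $j_0$ and $\kappa$, the rate is $\sqrt{\log(2p)/n}$. Thresholding then recovers $\mathcal A$ if the nonzero coefficients are of larger order. The next theorem gives the oracle property.

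**Theorem 2.** *Let $p$ be fixed, and suppose that (1.2) and Assumptions 1–6 hold. Let $\sqrt n\lambda\to\infty$ and $\min_{l\in\mathcal A}|\beta_{0l}|/\lambda\to\infty$. With probability tending to one, (2.4) has a unique global minimizer $\widehat{\boldsymbol\beta}$, and its support is $\mathcal A$. Moreover,*
$$\sqrt n(\widehat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{0\mathcal A})=\boldsymbol\Sigma_{\mathcal A}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\mathbf U_{i\mathcal A}\epsilon_i+o_P(1),\qquad\sqrt n\,\mathbf V^{-1/2}(\widehat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{0\mathcal A})\xrightarrow{d}N(\mathbf 0,\mathbf I_q).\tag{3.1}$$

For a constant error variance $\sigma^2$, we have $\mathbf V=\sigma^2\boldsymbol\Sigma_{\mathcal A}^{-1}$. This is the covariance that Wang et al. (2020) obtain with known covariates and a known domain. (The display in Wang and Wang (2021) has an extra factor $\sigma^2$, apparently a misprint.) Thus ignorance of $\Gamma$ costs nothing to first order.

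**Corollary 1.** *In Theorem 2, allow $\log p=o(n)$ and require $\lambda\sqrt{n/\log(2p)}\to\infty$. Compute (2.1) from all batches, with a level $j'\le J$ such that $j'\to\infty$ and $4^{j'}\sqrt{\log(2p)/n}=o(\lambda)$, and with $\kappa=\eta_{j'}^{1/2}$. Apply Section 2.2 to the covariates whose estimates exceed $\lambda$ in absolute value. The resulting estimator has support $\mathcal A$ with probability tending to one and satisfies (3.1).*

Condition (1.2) cannot be weakened, even if one accepts a larger variance.

**Theorem 3.** *Suppose that the series in (1.2) converges, and let $p=q=1$. There are no statistics $\widehat\beta$ and $\widehat v>0$ such that*
$$\widehat v=O_P(1),\qquad\sqrt n(\widehat\beta-\beta_0)/\widehat v\xrightarrow{d}N(0,1)$$
*along every admissible sequence with $\beta_0\in[1,2]$. In particular, no estimator satisfies (3.1) along all such sequences. This holds even if $\mathbf X$ is uniform, $\epsilon$ is an independent standard normal variable, $\Gamma$ is a finite union of segments, and $\alpha$ and $h$ are piecewise constant.*

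For $N_j=2^{Dj}$ with $1\le D<2$, the root-$n$ rate is therefore always attainable, but the oracle property is attainable only for $D=1$. For $N_j=2^j(j+1)^b$ with $0\le b\le1$, the oracle property is attainable exactly when $b\le1/2$.

Finally, linear smoothing does not suffice even for the smallest gauge.

**Proposition 1.** *Let $p=q=1$, and let $\mathbf z$ and $\mathbf y$ be the vectors of observed covariates and responses. Let $\mathbf P$ be a symmetric matrix depending only on the locations, with eigenvalues in $[0,1]$ and $\operatorname{tr}\mathbf P\le t_n$ for a deterministic $t_n=o(n)$. For every gauge there is an admissible sequence, with $\Gamma$ a connected union of segments of total length at most 4, along which*
$$\sqrt n\left\{\frac{\mathbf z^\top(\mathbf I-\mathbf P)\mathbf y}{\mathbf z^\top(\mathbf I-\mathbf P)\mathbf z}-\beta_0\right\}\xrightarrow{P}\infty.$$

This applies to the profile spline estimator underlying Wang and Wang (2021), with $o(n)$ triangles and any deterministic roughness penalty.

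## 4. Implementation

The procedure uses the gauge, $J$ and $\lambda$. It does not use $\Gamma$, the support of $\mathbf X$, or the constants $C_0,s,s'$. For rectifiable faults and bounded $L_j$, one may take $N_j=2^j$ and $J=k$.

- **Step 0.** Center the data within groups. If $p$ grows, screen the covariates as in Corollary 1.
- **Step 1.** Compute the pilot (2.1). For each candidate set $G$ this is a linear program.
- **Step 2.** Run (2.2)–(2.3). Each round needs one pass up the tree of squares to sum the scores, and one pass down to evaluate $\widehat{\mathbf K}_r$.
- **Step 3.** Minimize (2.4) on the retained region.

### 4.1. Standard error formula

Let $\widehat{\mathcal A}$ be the selected set and $\widehat{\boldsymbol\Sigma}=\widehat{\boldsymbol\Sigma}_{\mathcal I_*}(\widehat G)$. Define
$$\widehat{\boldsymbol\Psi}=\frac1{n_*}\sum_{i\in\mathcal I_*,\ \mathbf X_i\in\widehat G}\ddot{\mathbf Z}_i\ddot{\mathbf Z}_i^\top(\ddot Y_i-\ddot{\mathbf Z}_i^\top\widehat{\boldsymbol\beta})^2,\qquad\widehat{\mathbf V}=\widehat{\boldsymbol\Sigma}_{\widehat{\mathcal A}}^{-1}\widehat{\boldsymbol\Psi}_{\widehat{\mathcal A}}\widehat{\boldsymbol\Sigma}_{\widehat{\mathcal A}}^{-1}.$$

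**Proposition 2.** *Under the conditions of Theorem 2 or Corollary 1, $\widehat{\mathbf V}-\mathbf V=o_P(1)$. Hence $\widehat{\mathbf V}$ may replace $\mathbf V$ in (3.1).*

## 5. Concluding Remarks

The oracle property in the partially linear spatial model needs neither a known domain nor global smoothness. Under Assumptions 1–5, it is decided by the covering numbers of the singular set, through (1.2).

The results have limits. The number of active covariates is fixed, and the observations are independent. Theorem 3 concerns uniform inference and makes no claim about a single fixed distribution. Our bound on the remaining leakage is of order $H^{-1/4}n^{-1/2}$ with $H=O(\log n)$, so the normal approximation may set in slowly. The tuning was chosen for the proofs, and we make no claim about finite-sample performance or the cost of the two nonconvex minimizations.

## Appendices

## A. Some Preliminary Results

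Constants $c,C>0$ do not depend on $n$. Write $e_i=\alpha(\mathbf X_i)+\epsilon_i$, $\alpha_i=\alpha(\mathbf X_i)$ and $h_{il}=h_l(\mathbf X_i)$. Besides Hoeffding's lemma and inequality, we use two standard facts.

- If $F$ is a square integrable function of independent observations, and $F_i$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ (the Efron–Stein inequality; Boucheron, Lugosi and Massart, 2013, Theorem 3.1).
- For independent centered vectors $\boldsymbol\xi_i\in\mathbb R^d$, symmetrization and the sub-Gaussian maximal inequality give
$$E\Big\|\sum_i\boldsymbol\xi_i\Big\|_\infty\le\Big\{8\log(2d)\sum_iE\|\boldsymbol\xi_i\|_\infty^2\Big\}^{1/2}.\tag{A.1}$$

Within any group,
$$\sum_i\ddot Z_{il}\ddot e_i=\sum_i\ddot Z_{il}\epsilon_i+\sum_iU_{il}\ddot\alpha_i+\sum_i\ddot h_{il}\ddot\alpha_i.\tag{A.2}$$
Since $4^k=n^{1-o(1)}$ and $L_J=n^{o(1)}$, the oscillations of $\alpha$ and $h_l$ on a cell outside $\Gamma_J$ are at most $\omega_n=2L_J2^{-k\min(s,s')}\to0$. On such a cell,
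$$|\ddot h_{il}\ddot\alpha_i|\le2L_J^22^{-k(s+s')}=o(n^{-1/2}).\tag{A.3}$$
The next two lemmas assume Assumptions 1–6 and $\eta_j\to0$. In particular, $P(\mathbf X\in\Gamma_J)\le C_0^2\eta_J\to0$.

**Lemma A.1.** *For a deterministic $f$ that is constant on cells, let $S_l(f)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}f(\mathbf X_i)\ddot Z_{il}\ddot e_i$. There is a sequence $\zeta_n\to0$ such that, for all $l,\mathcal I,f$ and all unions of cells $G$:*

*(a) $|\mu_l(G)|\le C|G|$, and $|\mu_l(G)|\le\zeta_nn^{-1/2}|G|$ if $G\cap\Gamma_J=\emptyset$;*

*(b) $\operatorname{Var}S_l(f)\le C|\mathcal I|^{-1}\int f^2$;*

*(c) if $|f|\le1$, then $\operatorname{Var}\{S_l(f)-|\mathcal I|^{-1}\sum_{i\in\mathcal I}f(\mathbf X_i)U_{il}\epsilon_i\}\le\zeta_n/|\mathcal I|$;*

*(d) $E(\ddot Z_{il}\ddot e_i-U_{il}\epsilon_i)^2\le\zeta_n$.*

*Proof.* The first two sums on the right of (A.2) have mean zero. Boundedness and (A.3) give (a).

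Let $c_i$ be the number of other members of the group of $i$. In this proof, a bar denotes their average, taken as zero if $c_i=0$. Deleting observation $i$ and recentering decreases $|\mathcal I|S_l(f)$ by $f(\mathbf X_i)\xi_i$, where
$$\xi_i=\frac{c_i}{c_i+1}(Z_{il}-\bar Z_l)(e_i-\bar e).$$
Given all the locations, $\xi_i$ has second moment at most $C$. The Efron–Stein inequality gives (b).

Suppose that $c_i\ge1$ and $\mathbf X_i\notin\Gamma_J$. Then
$$(Z_{il}-\bar Z_l)(e_i-\bar e)-U_{il}\epsilon_i=(Z_{il}-\bar Z_l)(\alpha_i-\bar\alpha-\bar\epsilon)+(h_{il}-\bar h_l-\bar U_l)\epsilon_i$$
has conditional second moment at most $C(\omega_n^2+1/c_i)$. Also $\ddot Z_{il}\ddot e_i=c_i\xi_i/(c_i+1)$. Hence $E(\xi_i-U_{il}\epsilon_i)^2$ and the left side of (d) are both at most
$$C\{P(\mathbf X\in\Gamma_J)+\omega_n^2+E(1+c_i)^{-1}\}.$$
The sum of $(1+c_i)^{-1}$ over a batch is the number of occupied cells, so $E(1+c_i)^{-1}\le4^k/m\le1/B$. This proves (d). The Efron–Stein inequality, now with increments $f(\mathbf X_i)(\xi_i-U_{il}\epsilon_i)$, proves (c). ∎

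**Lemma A.2.** *Suppose that $v_n=\{\log(2p)/|\mathcal I|\}^{1/2}\to0$.*

*(a) If $j\le J$ and $Q\in\mathcal D_j$ lies outside $\Gamma_j$, then $E\|\mathbf S_{\mathcal I}(Q;\boldsymbol\beta_0)\|_\infty\le C2^{-j}v_n$.*

*(b) $\|\widehat{\boldsymbol\Sigma}_{\mathcal I}(\mathbb U)-\boldsymbol\Sigma\|_{\max}=o_P(1)$, where $\|\cdot\|_{\max}$ is the largest absolute entry.*

*Proof.* Sum (A.2) over the groups in $Q$. Apply (A.1) to the first term given all locations and covariates, and to the second given all locations. Use (A.3) for the third. The expected number of observations in $Q$ is at most $C_0|\mathcal I|4^{-j}$, and (a) follows.

For (b), write $\ddot Z_{il}-U_{il}=\ddot h_{il}-\bar U_{gl}$, where $\bar U_{gl}$ is the average over the whole group $g$ containing $i$. The bound $\omega_n$ outside $\Gamma_J$ gives $\max_l|\mathcal I|^{-1}\sum_i\ddot h_{il}^2=o_P(1)$.

Given the locations, the variables $|g|\bar U_{gl}^2$ are independent over nonempty groups. By Hoeffding's inequality, they satisfy $E\exp(c|g|\bar U_{gl}^2)\le2$. There are at most $|\mathcal I|/B$ groups, so Jensen's inequality gives
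$$E\max_l\sum_g|g|\bar U_{gl}^2\le c^{-1}\{\log p+(|\mathcal I|/B)\log2\}=o(|\mathcal I|).$$
By boundedness and the Cauchy–Schwarz inequality, $\widehat{\boldsymbol\Sigma}_{\mathcal I}(\mathbb U)$ is within $o_P(1)$ of $|\mathcal I|^{-1}\sum_i\mathbf U_i\mathbf U_i^\top$ in $\|\cdot\|_{\max}$. Now apply (A.1) with $d=p^2$. ∎

The next lemma is deterministic. For a real additive set function $\nu$, put $M_j(\nu)=\sum_{Q\in\mathcal D_j}|\nu(Q)|$.

**Lemma A.3.** *Let $a\le b$ be levels, and let $\nu$ be additive on unions of level-$b$ squares. Suppose that, for $a\le j\le b$, at most $C_0N_j$ level-$j$ squares have $\nu\ne0$. Let $\pi_a,\dots,\pi_b$ be probability weights. For $Q\in\mathcal D_b$ put*
$$K(Q)=\sum_{j=a}^b\pi_jN_j\nu(Q^{(j)}),$$
*where $Q^{(j)}$ is the level-$j$ square containing $Q$. Then, for every $\tau>0$ and every union $F$ of level-$b$ squares,*
$$M_a\{\nu(\cdot\cap F)\}\le\frac67M_b(\nu)+\frac47C_0\tau+\frac17\sum_{Q\in\mathcal D_b,\ Q\subset F,\ |K(Q)|>\tau}|\nu(Q)|.$$

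*Proof.* Call the level-$b$ squares leaves, and call $|\nu(Q)|$ the mass of the leaf $Q$. For a square $Q'$ with level in $[a,b]$, let $\nu^+(Q')$ and $\nu^-(Q')$ be the total masses of its positive and negative leaves. Define its cancellation by
$$D(Q')=\nu^+(Q')+\nu^-(Q')-|\nu(Q')|=2\min\{\nu^+(Q'),\nu^-(Q')\}.$$
A sum of minima is at most the minimum of the sums. Hence every disjoint family of such squares satisfies
$$\sum_{Q'}D(Q')\le\sum_{Q''\in\mathcal D_a}D(Q'')=M_b(\nu)-M_a(\nu)=:D.\tag{A.4}$$

Call a leaf $Q$ discordant if $\nu(Q)\nu(Q^{(j)})<0$ for some $j\in[a,b]$. The positive discordant leaves lie in the maximal squares $Q'$, with level in $[a,b]$, for which $\nu(Q')<0$. These squares are disjoint and have $\nu^+(Q')=D(Q')/2$. The same argument applies with signs reversed. By (A.4), the discordant leaves have total mass at most $D$.

Consider any other leaf with nonzero mass and $|K(Q)|\le\tau$. The terms of $K(Q)$ all have the same sign or vanish. By Markov's inequality, the levels $j$ with $N_j|\nu(Q^{(j)})|\le2\tau$ have $\pi$-weight at least $1/2$. The total mass of these leaves is therefore at most
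$$2\sum_{j=a}^b\pi_j\sum_{Q'\in\mathcal D_j:\ N_j|\nu(Q')|\le2\tau}\{D(Q')+|\nu(Q')|\}\le2(D+2C_0\tau).$$

Let $x$ be the total mass of the leaves in $F$, let $y$ be the last sum in the lemma, and let $M'=M_a\{\nu(\cdot\cap F)\}$. We have shown that
$$M'\le x\le3D+4C_0\tau+y.\tag{A.5}$$
The triangle inequality also gives $M'\le M_a(\nu)+M_b(\nu)-x$. Averaging this with $M'\le x$ yields
$$M'\le M_b(\nu)-D/2.\tag{A.6}$$
Add $1/7$ of (A.5) to $6/7$ of (A.6). The terms in $D$ cancel. ∎

## B. Proof of Theorem 1

The set $G^\circ=\mathbb U\setminus\Gamma_{j_0}$ is feasible in (2.1). By Lemma A.2(a),
$$T(\boldsymbol\beta_0)\le T_0:=\sum_{Q\in\mathcal D_{j_0},\,Q\subset G^\circ}\|\mathbf S_{\mathcal I}(Q;\boldsymbol\beta_0)\|_\infty=O_P(2^{j_0}v_n).$$
Let $G$ be the intersection of $G^\circ$ with a set attaining $T(\widetilde{\boldsymbol\beta})$, and let $\boldsymbol\Delta=\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0$. Optimality gives
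$$T(\widetilde{\boldsymbol\beta})+\kappa\|\boldsymbol\Delta_{\mathcal A^c}\|_1\le T_0+\kappa\|\boldsymbol\Delta_{\mathcal A}\|_1.$$
Suppose that $\|\boldsymbol\Delta\|_1>2T_0/\kappa$. Then $\|\boldsymbol\Delta\|_1\le4\|\boldsymbol\Delta_{\mathcal A}\|_1\le4\sqrt q\|\boldsymbol\Delta\|_2$, and
$$\|\widehat{\boldsymbol\Sigma}_{\mathcal I}(G)\boldsymbol\Delta\|_\infty\le T_0+T(\widetilde{\boldsymbol\beta})\le2\kappa\|\boldsymbol\Delta\|_1.$$
Comparing $\boldsymbol\Delta^\top\widehat{\boldsymbol\Sigma}_{\mathcal I}(G)\boldsymbol\Delta$ with $\boldsymbol\Delta^\top\boldsymbol\Sigma\boldsymbol\Delta$, we obtain
$$(16qC_0)^{-1}\le2\kappa+\|\widehat{\boldsymbol\Sigma}_{\mathcal I}(G)-\boldsymbol\Sigma\|_{\max}.\tag{B.1}$$

Let $P_X$ be the law of the locations and $\widehat P_X$ its empirical version on $\mathcal I$. Since $|\mathbb U\setminus G|\le2\kappa$,
$$\widehat P_X(\mathbb U\setminus G)\le2C_0\kappa+\sum_{Q\in\mathcal D_{j_0}}|\widehat P_X(Q)-P_X(Q)|.$$
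The last sum has expectation at most $(4^{j_0}/|\mathcal I|)^{1/2}\le B^{-1/2}$. By Lemma A.2(b) and $|\ddot Z_{il}|\le2C_0$, the right side of (B.1) is at most
$$(2+8C_0^3)\kappa+o_P(1)\le(32qC_0)^{-1}+o_P(1).$$
Thus (B.1) has probability tending to zero, and $\|\boldsymbol\Delta\|_1\le2T_0/\kappa$ with probability tending to one. ∎

## C. Proofs of Theorem 2, Corollary 1 and Proposition 2

We first show that trimming removes the bias while keeping almost all of the area.

**Lemma C.1.** *Under the conditions of Theorem 2, $|\mathbb U\setminus\widehat G|=o_P(1)$ and $\boldsymbol\mu(\widehat G)=o_P(n^{-1/2})$.*

*Proof.* We have $H\to\infty$. Since $w_j\le1$, the definitions give
$$j_0\ge\frac H4-1,\qquad j_1-j_0\ge\frac H4-1,\qquad W_r\ge\frac H{(r+1)(r+2)},\qquad|\mathcal I_r|\ge\frac{\delta n}{2(r+1)^2}.\tag{C.1}$$
Hence $\kappa\to0$ and $\eta_{j_0}/\kappa\to0$. Theorem 1 gives $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_1=O_P(H^{9/8}2^{j_0}n^{-1/2})$. By (C.1), the event
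$$\mathcal E=\{\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_1\le2^{j_1}n^{-1/2}\}$$
has probability tending to one. It depends only on $\mathcal I_0$.

*Error in one round.* Fix $r$ and $\mathbf x$. Condition on the subsamples $\mathcal I_0,\mathcal I_{r+1},\dots,\mathcal I_R$, and suppose that $\mathcal E$ holds. Put
$$f=\frac1{W_r}\sum_{j=j_r}^{j_{r+1}}\eta_j^{-1}1_{Q_j(\mathbf x)\cap G_{r+1}},\qquad\mathbf K_r(\mathbf x)=\int_{\Gamma_J}f\,d\boldsymbol\mu.$$
Since $\eta_j^{-1}=2^jw_j$,
$$\int f\le\frac{2^{1-j_1}}{W_r},\qquad\int f^2\le\frac1{W_r^2}\sum_{j,j'=j_r}^{j_{r+1}}w_jw_{j'}2^{-|j-j'|}\le\frac3{W_r}.$$
With $\mathbf S(f)$ computed from $\mathcal I_r$ as in Lemma A.1,
$$\widehat{\mathbf K}_r(\mathbf x)-\mathbf K_r(\mathbf x)=\{\mathbf S(f)-E\mathbf S(f)\}+\int_{\mathbb U\setminus\Gamma_J}f\,d\boldsymbol\mu-\frac1{|\mathcal I_r|}\sum_{i\in\mathcal I_r}f(\mathbf X_i)\ddot{\mathbf Z}_i\ddot{\mathbf Z}_i^\top(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0).$$
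By Lemma A.1(b), each coordinate of the first term has variance at most $C/(|\mathcal I_r|W_r)$. By Lemma A.1(a) and $\mathcal E$, the other two terms have expected norm at most $Cn^{-1/2}/W_r$. Chebyshev's and Markov's inequalities, (C.1) and $H=\delta^{-4}$ give the conditional bound
$$P\{\|\widehat{\mathbf K}_r(\mathbf x)-\mathbf K_r(\mathbf x)\|_\infty>\tau_r\}\le\frac C{|\mathcal I_r|W_r\tau_r^2}+\frac C{\sqrt nW_r\tau_r}\le\frac{C\delta}{r^2}.\tag{C.2}$$
The constant does not depend on $r$ or $\mathbf x$.

*Area.* If $\mathbf x\notin\Gamma_{j_1}$, then $Q_{j_1}(\mathbf x)$ is disjoint from $\Gamma_J$, so $\mathbf K_r(\mathbf x)=\mathbf 0$ for every $r$. Summing (C.2) over $r$ and integrating over $\mathbf x$ gives
$$E\{1_{\mathcal E}|\mathbb U\setminus\widehat G|\}\le C_0\eta_{j_1}+C\delta\to0.$$

*Bias.* Fix $l$, and put $\nu_r(G)=\mu_l(G\cap\Gamma_J\cap G_r)$. Apply Lemma A.3 to $\nu_{r+1}$ with
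$$a=j_r,\qquad b=j_{r+1},\qquad\pi_j=w_j^2/W_r,\qquad F=F_r,\qquad\tau=2\tau_r.$$
Its support condition holds because $\Gamma_J\subset\Gamma_j$ for $j\le J$. The set $F_r$ is a union of level-$b$ squares, and $\nu_r=\nu_{r+1}(\cdot\cap F_r)$. Since $\pi_jN_j=1/(W_r\eta_j)$, the function $K$ in the lemma is the $l$th coordinate of $\mathbf K_r$.

By (C.2), for large $n$, a leaf with $|K|>2\tau_r$ belongs to $F_r$ with conditional probability at most $1/2$. Therefore $\bar M_r=E\{1_{\mathcal E}M_{j_r}(\nu_r)\}$ satisfies
$$\bar M_r\le\tfrac{13}{14}\bar M_{r+1}+\tfrac87C_0\tau_r.$$
Lemma A.1(a) gives $\bar M_{R+1}\le C$, and $(13/14)^R\le1/n$. Hence
$$\bar M_1\le\frac Cn+\frac{C\delta}{\sqrt n}\sum_{r\ge1}r^4\Big(\frac{13}{14}\Big)^{r-1}=o(n^{-1/2}).$$
Finally, $|\mu_l(\widehat G)|\le M_{j_1}(\nu_1)+\zeta_nn^{-1/2}$. ∎

*Proof of Theorem 2.* The set $\widehat G$ is independent of the observations in $\mathcal I_*$. Apply Lemma A.1(c) conditionally on $\widehat G$, and use Lemma C.1 for the mean. This gives
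$$\sqrt{n_*}\,\mathbf S_{\mathcal I_*}(\widehat G;\boldsymbol\beta_0)=\frac1{\sqrt{n_*}}\sum_{i\in\mathcal I_*,\ \mathbf X_i\in\widehat G}\mathbf U_i\epsilon_i+o_P(1)=\frac1{\sqrt n}\sum_{i=1}^n\mathbf U_i\epsilon_i+o_P(1).\tag{C.3}$$
For the second equality, the normalized sum over the trimmed region has conditional mean zero and variance $O(|\mathbb U\setminus\widehat G|)$, and $n_*/n\to1$. Likewise, Lemmas A.2(b) and C.1 give $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma+o_P(1)$.

Let $\boldsymbol\beta^{\rm o}$ minimize the quadratic part of (2.4) over vectors supported on $\mathcal A$. By (C.3), it has the expansion in (3.1). Assumptions 1 and 2 give the Lindeberg condition and bound the eigenvalues of $\mathbf V$ away from zero and infinity. So $\boldsymbol\beta^{\rm o}$ also has the normal limit.

It remains to show that $\widehat{\boldsymbol\beta}=\boldsymbol\beta^{\rm o}$. The vector $\mathbf d=\mathbf S_{\mathcal I_*}(\widehat G;\boldsymbol\beta^{\rm o})$ satisfies $\mathbf d_{\mathcal A}=\mathbf 0$ and $\|\mathbf d\|_2=O_P(n^{-1/2})=o_P(\lambda)$. The following statements hold with probability tending to one.

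The matrix $\widehat{\boldsymbol\Sigma}$ is positive definite, so a global minimizer exists. For any such minimizer, $\boldsymbol\Delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta^{\rm o}$ satisfies
$$0\ge\Phi(\widehat{\boldsymbol\beta})-\Phi(\boldsymbol\beta^{\rm o})\ge c\|\boldsymbol\Delta\|_2^2-\|\mathbf d\|_2\|\boldsymbol\Delta\|_2-q(a+1)\lambda^2/2.$$
Thus $\|\boldsymbol\Delta\|_2\le C_1\lambda$ for a constant $C_1\ge1$. On $\mathcal A$, both $|\widehat\beta_l|$ and $|\beta_l^{\rm o}|$ then exceed $a\lambda$, so their penalties agree. Off $\mathcal A$, we have $p_\lambda(|\Delta_l|)\ge\lambda|\Delta_l|/C_1$. Consequently
$$0\ge c\|\boldsymbol\Delta\|_2^2+(\lambda/C_1-\|\mathbf d\|_\infty)\|\boldsymbol\Delta_{\mathcal A^c}\|_1,$$
which forces $\boldsymbol\Delta=\mathbf 0$. ∎

*Proof of Corollary 1.* Since $\eta_{j'}\ge2^{-j'}$, Theorem 1 bounds the screening error by $O_P(4^{j'}\sqrt{\log(2p)/n})=o_P(\lambda)$. So the screened set equals $\mathcal A$ with probability tending to one. On that event, the procedure agrees with the one run on the deterministic set $\mathcal A$. The model with covariates $\mathbf Z_{\mathcal A}$ is admissible, and Theorem 2 applies to it. ∎

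*Proof of Proposition 2.* By the preceding proof, we may take $p$ fixed. Lemma A.1(d) and $\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=o_P(1)$ give
$$\frac1{n_*}\sum_{i\in\mathcal I_*}\|\ddot{\mathbf Z}_i(\ddot Y_i-\ddot{\mathbf Z}_i^\top\widehat{\boldsymbol\beta})-\mathbf U_i\epsilon_i\|_2^2=o_P(1).$$
The trimmed region contributes $O(|\mathbb U\setminus\widehat G|)$ to the conditional mean of $n_*^{-1}\sum_i\|\mathbf U_i\epsilon_i\|_2^2$. Hence $\widehat{\boldsymbol\Psi}=n_*^{-1}\sum_{i\in\mathcal I_*}\epsilon_i^2\mathbf U_i\mathbf U_i^\top+o_P(1)$. This is $\boldsymbol\Psi+o_P(1)$ by the weak law for uniformly integrable arrays. Combine this with $\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma+o_P(1)$ and $P(\widehat{\mathcal A}=\mathcal A)\to1$. ∎

## D. Proof of Theorem 3

We construct a mixture in which $\beta_0$ moves by order $t/\sqrt n$, while the law of the data moves by only $O(t^2)$.

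Replace $N_j$ by $2^{\lfloor\log_2\min(N_j,3^j)\rfloor}$. This is a smaller gauge whose series still converges. So we may assume that $N_j/N_{j-1}\in\{2,4\}$ and $\eta_j\to0$. Write $H_\infty=\sum_jw_j^2$.

Let $d$ be the first level with $\eta_d\le n^{-1/2}$, and put $\eta=\eta_d$ and $\rho=n\eta^2$. Then
$$1/4<\rho\le1,\qquad d\to\infty,\qquad n4^{-d}\le w_d^2\to0.\tag{D.1}$$

*The alternatives.* Start from $\mathbb U$. In each retained square of level $j-1$, independently retain a uniformly chosen set of $N_j/N_{j-1}$ of its four children. Stop at level $d$. Let $g$ equal an independent random sign on each of the $N_d$ retained squares, and zero elsewhere.

For $t\in(0,1/2]$, put $\theta=t\eta/2$. Under $P_g$, let $\mathbf X$ be uniform, let $\epsilon$ be independent standard normal, and let
$$P(Z=z\mid\mathbf X)=\tfrac12\{1+zg(\mathbf X)/2\},\quad z=\pm1,\qquad Y=(1+\theta)Z-tg(\mathbf X)+\epsilon.\tag{D.2}$$
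Let $P_0$ be the same model with $g=0$ and $\theta=0$.

Take $\Gamma$ to be the union of the boundaries of the retained level-$d$ squares. For $j\le d$, $\Gamma_j$ has at most $9N_j$ squares. For $j>d$, it has at most $8N_d2^{j-d}\le8N_j$. The functions $\alpha=-tg$ and $h=g/2$ are constant on each level-$j$ square outside $\Gamma_j$, and $\Sigma\ge3/4$. So every sequence of these laws is admissible.

*Intersections.* Let $g'$ be an independent copy of $g$. Let $I_j$ count the level-$j$ squares retained in both constructions, and put $\Theta_j=w_j^2I_j$. Given the earlier levels, $I_j$ is a sum of $I_{j-1}$ independent variables in $[0,4]$, each with mean $w_{j-1}^2/w_j^2$. For $u>0$, Hoeffding's lemma and $w_j\le w_{j-1}$ give
$$E(e^{u\Theta_j}\mid\text{earlier levels})\le\exp\{(u+2u^2w_j^2)\Theta_{j-1}\}.$$
Now $(u+2u^2w_j^2)^{-1}\ge u^{-1}-2w_j^2$ and $\Theta_0=1$. Iteration yields
$$Ee^{u\Theta_d}\le\exp\Big(\frac u{1-2H_\infty u}\Big)\le\exp(u+4H_\infty u^2),\qquad0<u\le\frac1{4H_\infty}.\tag{D.3}$$

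*The second moment.* For one observation, Gaussian integration gives
$$\Lambda:=E_0\Big(\frac{dP_g}{dP_0}\frac{dP_{g'}}{dP_0}\Big)=e^{\theta^2}\int_{\mathbb U}\frac12\sum_{z=\pm1}\Big(1+\frac{zg}2\Big)\Big(1+\frac{zg'}2\Big)e^{-t\theta z(g+g')+t^2gg'}\,d\mathbf x.$$
The integrand takes four values.

| Case | Value | Upper bound |
|---|---|---|
| $g=g'=0$ | $1$ | $1$ |
| exactly one is nonzero | $\cosh(t\theta)-\frac12\sinh(t\theta)$ | $1-t\theta/2+\theta^2$ |
| $gg'=1$ | $e^{t^2}\{\frac54\cosh(2t\theta)-\sinh(2t\theta)\}$ | $\frac54e^{t^2}$ |
| $gg'=-1$ | $\frac34e^{-t^2}$ | $\frac34e^{-t^2}$ |

The last two bounds are at most $1+t^2/4+t^4+\gamma gg'$, where $\gamma=\frac14\cosh t^2+\sinh t^2\in(0,1)$. Both functions are nonzero on an area $\eta^2\Theta_d$, and exactly one is nonzero on an area $2(\eta-\eta^2\Theta_d)$. Since $\log(1+x)\le x$ and $n\theta^2-n\eta t\theta=-\rho t^2/4$,
$$n\log\Lambda\le-\frac{\rho t^2}4+2n\eta\theta^2+\rho\Big(\frac{t^2}4+t^4+t\theta\Big)\Theta_d+\gamma n\int gg'.$$
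Here $n\eta\theta^2\to0$. Given the two retained sets, the last term is $\gamma n4^{-d}$ times a sum of $I_d$ independent signs. By (D.1), its exponential has conditional mean at most $\exp(w_d^2\Theta_d/2)$.

For small fixed $t$, apply (D.3) with $u=\rho(t^2/4+t^4)+o(1)$. The terms in $t^2$ cancel, leaving
$$\limsup_nE_{g,g'}\Lambda^n\le\exp\{(1+H_\infty)t^4\}.$$
The chi-square divergence of the mixture $\bar P=E_gP_g^{\otimes n}$ from $P_0^{\otimes n}$ is $E_{g,g'}\Lambda^n-1$. By the Cauchy–Schwarz inequality,
$$\limsup_n\|\bar P-P_0^{\otimes n}\|_1\le Ct^2,\tag{D.4}$$
with $C$ independent of $t$.

*The contradiction.* Suppose that $\widehat\beta$ and $\widehat v$ exist, and put $T_n=\sqrt n(\widehat\beta-1)/\widehat v$. Then $E_0\tanh T_n\to0$. The mean of $\tanh(T_n-\sqrt n\theta/\widehat v)$ tends to zero along every sequence of alternatives. It therefore does so uniformly in $g$, and hence under $\bar P$. By (D.4),
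$$\limsup_nE_0\{\tanh T_n-\tanh(T_n-\sqrt n\theta/\widehat v)\}\le Ct^2.\tag{D.5}$$
The expression in braces is nonnegative, and $\sqrt n\theta\ge t/4$. Choose $b\ge1$, independent of $t$, with $P_0(|T_n|\le b,\ \widehat v\le b)\ge1/2$ for large $n$. The expectation in (D.5) is then at least $t/\{8b\cosh^2(b+1)\}$. This is a contradiction for small $t$.

In these models $V=1/\Sigma\to1$. So (3.1) would give the excluded conclusion with $\widehat v=1$. ∎

## E. Proof of Proposition 1

Choose $d$ with $t_n+1=o(4^d)$ and $4^d=o(n)$, and let the locations be uniform. Select one of the $2^d$ rows of $\mathcal D_d$ uniformly at random. Let $g$ equal independent random signs on its squares, and zero elsewhere.

Write $\mathbf g=(g(\mathbf X_i))_i$. Let $\mathbf 1_Q$ be the indicator vector of the $n_Q$ observations in $Q$. For nonempty squares, the numbers $\mathbf 1_Q^\top\mathbf P\mathbf 1_Q/n_Q$ lie in $[0,1]$ and have sum at most $t_n$. By the Cauchy–Schwarz inequality,
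$$E\,\mathbf g^\top\mathbf P\mathbf g=2^{-d}E\sum_{Q\in\mathcal D_d}\mathbf 1_Q^\top\mathbf P\mathbf 1_Q\le2^{-d}\Big(t_nE\sum_Qn_Q^2\Big)^{1/2}\le2^{-d}\{t_n(n+n^24^{-d})\}^{1/2}=o(n2^{-d}).$$
Fix a deterministic $g$ for which the expectation over the locations obeys this bound. Since $\|\mathbf g\|_2^2$ is binomial with mean $n2^{-d}$,
$$\mathbf g^\top(\mathbf I-\mathbf P)\mathbf g=n2^{-d}\{1+o_P(1)\}.$$

Generate $Z$ and $\epsilon$ as in (D.2), and let $Y=Z+g(\mathbf X)+\epsilon$. The boundaries of the squares in the row form a connected set $\Gamma$ of length at most 4. Each $\Gamma_j$ has at most $8\cdot2^j$ squares, so the sequence is admissible. By conditional variance bounds,
$$\mathbf z^\top(\mathbf I-\mathbf P)(\mathbf y-\mathbf z)=\tfrac12\mathbf g^\top(\mathbf I-\mathbf P)\mathbf g+O_P(\sqrt n).$$
The denominator $\mathbf z^\top(\mathbf I-\mathbf P)\mathbf z$ is at most $n$, and it is positive whenever this numerator is nonzero. The result follows because $\sqrt n\,2^{-d}\to\infty$. ∎
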